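# A Poisson law for accidental formal concepts that survive counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inessential attributes shared by chance produce accidental formal concepts. One tries to remove them with counterexamples and with a lower bound on the size of the extent. Vinogradov found the limiting probability that the concept generated by one pair of objects survives $b\sqrt n$ counterexamples, when there are $n$ attributes of probability $\sqrt{a/n}$. We solve the problem for a whole training sample of $N$ objects, any lower bound $k$ on the extent, any number $m$ of counterexamples and any attribute probability bounded away from 1. Under a mild condition on the relative growth of $N$ and $n$, some accidental concept survives with probability $1-e^{-\lambda}+O(\min(N,n)^{-\sigma})$, where $\lambda$ is an explicit sum and $\sigma>0$. Throughout the transition the number of survivors is asymptotically Poisson. At Vinogradov's density, a growing sample requires $n^{(1+o(1))\ln N/\ln\ln N}$ counterexamples.

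**Keywords:** formal concept, random context, counterexample, overfitting, Poisson approximation

## 1 Introduction

In learning based on Formal Concept Analysis (FCA) [4], the attributes common to several training objects are proposed as a cause of their target property. Some of these proposals are coincidences. They are usually filtered in two ways:

- a concept is rejected if it has fewer than $k$ objects (parents);
- a concept is rejected if all its attributes occur in a counterexample.

For instance, suppose that three loaves $o_1,o_2,o_3$ failed to rise, each for its own reason, while a loaf $c$ rose well. The baker has also recorded the irrelevant attributes $f_1$ = *Monday*, $f_2$ = *round tin* and $f_3$ = *radio on*:

| | $f_1$ | $f_2$ | $f_3$ |
|---|---|---|---|
| $o_1$ | 1 | 1 | 0 |
| $o_2$ | 1 | 1 | 1 |
| $o_3$ | 0 | 1 | 1 |
| $c$ | 1 | 1 | 0 |

The accidental concepts with at least two parents have the intents $\{f_1,f_2\}$, $\{f_2\}$ and $\{f_2,f_3\}$. The counterexample removes the first two at once, and the third survives. The concepts share objects, attributes and counterexamples, so their fates are dependent.

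Vinogradov [10] considered a single pair of parents, where this dependence does not arise. For $n$ independent attributes of probability $p=\sqrt{a/n}$ and $m=b\sqrt n$ counterexamples, he proved that the survival probability tends to

$$1-e^{-a}-ae^{-a}\bigl(1-e^{-b\sqrt a}\bigr).\tag{1}$$

The rate of convergence is the subject of [11]. A learner, however, overfits as soon as *any* accidental concept of its sample survives.

Our main result (Theorem 1) determines the probability of this event for $N$ training objects. Put

$$\lambda=\sum_{s=k}^{N}\sum_{\ell=1}^{n}\binom Ns\binom n\ell p^{s\ell}(1-p^s)^{n-\ell}(1-p^\ell)^{N+m-s}.\tag{2}$$

Then the probability is $1-e^{-\lambda}$ up to a negative power of $\min(N,n)$, uniformly in $k$, in $m$ and in $p\le p_1<1$. The growth condition on $N$ and $n$ allows either of them to be as large as the exponential of a small power of the other.

Theorem 2 specializes this to the density $p=(a/n)^{1/k}$ and covers small samples as well. Formula (1) is its case $N=k=2$, $m=b\sqrt n$. It follows that, once $N\to\infty$, no polynomial number of counterexamples removes all accidental concepts at this density.

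## 2 Basic definitions and facts

A **context** $(G,M,I)$ consists of a finite set $G$ of objects, a finite set $M$ of attributes and a relation $I\subseteq G\times M$. For $A\subseteq G$, let $A'$ be the set of attributes shared by all objects in $A$. For $B\subseteq M$, let $B'$ be the set of objects having all attributes in $B$. A **concept** is a pair $(A,B)$ with $A'=B$ and $B'=A$. Its **extent** is $A$ and its **intent** is $B$. The intents are exactly the sets with $B''=B$, and every set $A'$ is an intent [4].

A **counterexample** is an additional object that lacks the target property. We identify it with its set of attributes. Fix $k\ge1$. A nonempty set $B\subseteq M$ is **admissible** if $|B'|\ge k$ and no counterexample contains $B$. A **survivor** is a concept whose intent is admissible.

**Lemma 1.** *A survivor exists if and only if $A'$ is admissible for some $k$-element set $A\subseteq G$.*

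*Proof.* If $A'$ is admissible, then $(A'',A')$ is a survivor. Conversely, if $B$ is admissible and $A$ consists of $k$ elements of $B'$, then $A'\supseteq B$ is admissible. □

We write $\mathrm{Bin}$ and $\mathrm{Po}$ for the binomial and Poisson laws, and $d_{TV}$ for the total variation distance. Recall that $d_{TV}(\mathrm{Po}(x),\mathrm{Po}(y))\le|x-y|$. Let

$$K(x,q)=x\ln\frac xq+(1-x)\ln\frac{1-x}{1-q}.$$

We use the following known results. The first is a form of the Chen–Stein bound.

**Proposition 1.** [1, Theorem 1] *Consider finitely many independent random elements and a family of sets $B$ of their indices. Let $Z_B$ be an indicator determined by the elements indexed by $B$, and let $U=\sum_BZ_B$. Then $d_{TV}(U,\mathrm{Po}(\mathbf EU))\le\Delta_1+\Delta_2$, where*

$$\Delta_1=\sum_{B\cap D\ne\emptyset}\mathbf EZ_B\,\mathbf EZ_D,\qquad \Delta_2=\sum_{B\cap D\ne\emptyset,\ B\ne D}\mathbf E(Z_BZ_D).$$

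**Proposition 2.** *Let $X\sim\mathrm{Bin}(R,q)$ with $0<q<1$.*

(a) [12] *If $h$ is an integer with $1\le h<R$ and $\Phi$ is the standard normal distribution function, then*

$$\mathbf P(X\ge h)\ge1-\Phi\bigl(\operatorname{sgn}(h/R-q)\sqrt{2RK(h/R,q)}\bigr).$$

(b) [5] *If $Rq>1$, then $\mathbf P(X\ge Rq)>1/4$.*

## 3 Probabilistic model for a whole training sample

As in [10], we restrict the context to the accompanying attributes, that is, to those which take no part in a real cause.

**Definition 1.** *The random sample is an $(N+m)\times n$ matrix of independent Bernoulli variables with success probability $p$. Its first $N$ rows form the training context $(G,M,I)$, and the other $m$ rows are the counterexamples. We denote the number of survivors by $W$. For a family $\mathcal A$ of subsets of $G$, we denote by $W_{\mathcal A}$ the number of survivors with extent in $\mathcal A$.*

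Throughout, put

$$\nu=\min(N,n),\qquad y=np^k,\qquad Q=\binom Nk,\qquad \beta_s(\ell)=\binom n\ell p^{s\ell}(1-p^s)^{n-\ell}.$$

**Lemma 2.** *We have $\mathbf EW=\lambda$. The expected number of admissible sets of size $\ell$ is at most*

$$N^k\,\frac{y^\ell}{\ell!}\,e^{-mp^\ell}.\tag{3}$$

*Proof.* A given set of $s$ objects has exactly $\ell$ common attributes with probability $\beta_s(\ell)$. For $s\ge k$ and $\ell\ge1$, it is then the extent of a survivor precisely when none of the other $N+m-s$ rows contains all these attributes. This gives (2).

A given set of $\ell$ attributes is admissible with probability at most $Qp^{k\ell}(1-p^\ell)^m$. This gives (3). □

## 4 Main result

Fix $p_1\in(0,1)$, let $0<p\le p_1$, and put $L=\ln(1/p)$ and $L_1=\ln(1/p_1)$. Until the end of the proof of Theorem 1, all constants depend only on $p_1$.

Choose $\eta\in(0,1/2)$ so small that, for all $0<\rho\le p_1$ and $\ell\ge1$,

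$$\mathbf P\bigl(\mathrm{Bin}(\ell,\rho)\ge(1-\eta)\ell\bigr)\le\rho^{\eta\ell},\qquad \rho\exp\Bigl(\bigl(1+\tfrac{2\eta}{1-p_1}\bigr)(1-\rho)\Bigr)\le\rho^\eta.\tag{4}$$

This is possible because the probability is at most $(e/\eta)^{\eta\ell}\rho^{(1-\eta)\ell}$, and because $(1-\rho)/\ln(1/\rho)\le(1-p_1)/L_1<1$. Put

$$c=\eta/60,\qquad\varepsilon=\min(1,cL_1/2),\qquad w=4/\varepsilon^2.$$

Finally, choose $0<\delta<\min(1,L_1)$ so small that $\binom Rh\le e^{\varepsilon h}$ whenever $e^{-\delta}R\le h\le R$.

We begin with a single row. Let $B$ be a set of $\ell$ columns and let $J\subset B$ have $j$ elements, where $0<j<\ell$. Put $d=\ell-j$ and $q=p^\ell$. Change the probability that the row contains $B$ from $q$ to $x$, keeping the conditional laws given this event and given its complement. The row then contains $J$ with probability

$$\psi(x)=p^j+(x-q)\frac{1-p^j}{1-q}.$$

Han's inequality [6] says that $J$ carries at most the share $j/\ell$ of the resulting relative entropy. We need a uniform gain over this bound.

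**Lemma 3.** *There is $\gamma\in(0,1/3)$ such that, for $0\le x\le\min(wp^j,e^{-\delta})$,*

$$K(\psi(x),p^j)\le(1-3\gamma)\,\frac j\ell\,K(x,q).$$

*Proof.* The function $\omega(s)=s\psi'(s)/\psi(s)$ is increasing, and

$$r:=\omega(q)=\frac{p^{-j}-1}{p^{-\ell}-1}=p^{d/2}\frac{\sinh(jL/2)}{\sinh(\ell L/2)}\le\sqrt{p_1}\,\frac j\ell .$$

Both entropies vanish at $x=q$ together with their first derivatives. Their second derivatives are $1/(x(1-x))$ and $\omega(x)/(x(1-x))$. Hence

$$K(x,q)=\int_q^x\frac{x-s}{1-s}\,\frac{ds}s,\qquad K(\psi(x),p^j)=\int_q^x\omega(s)\,\frac{x-s}{1-s}\,\frac{ds}s.$$

For $x\le q$, the second integral is at most $r$ times the first.

Let $x>q$. Put $s_0=\ln(x/q)$ and

$$\varphi(s)=\ln\bigl(\psi(qe^s)/p^j\bigr)=\ln(1-r+re^s).$$

Since $(x-s)/(1-s)$ decreases in $s$, Chebyshev's integral inequality for the measure $ds/s$ gives

$$K(\psi(x),p^j)\le K(x,q)\,\varphi(s_0)/s_0.$$

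The function $\varphi$ is convex, with $\varphi(0)=0$, $\varphi(\ell L)=jL$, $0<\varphi'<1$ and $\varphi''=(1-r)e^{-\varphi}\varphi'$. The assumptions on $x$ give $\varphi(s_0)\le\ln(1+w)$ and $s_0+\delta\le\ell L$. Thus $\varphi''\ge c_0\varphi'$ on $[0,s_0+\delta]$, where $c_0=(1-p_1^{1/2})/(e(1+w))$. On this interval, since $\varphi'$ increases,

$$s\varphi'(s)-\varphi(s)=\int_0^su\varphi''(u)\,du\ge c_0\int_0^su\varphi'(u)\,du\ge\frac{c_0}2s\varphi(s).$$

So the logarithmic derivative of $\varphi(s)/s$ is at least $c_0/2$ there. By convexity,

$$\frac{\varphi(s_0)}{s_0}\le e^{-c_0\delta/2}\,\frac{\varphi(s_0+\delta)}{s_0+\delta}\le e^{-c_0\delta/2}\,\frac j\ell.$$

Define $\gamma$ by $1-3\gamma=\max(\sqrt{p_1},e^{-c_0\delta/2})$. □

The next two lemmas will be applied both to the sample and to the transposed training context, so we state them in a common setting. Take a Bernoulli($p$) matrix with $v$ columns, $R\ge1$ *positive* rows and $R_-\ge0$ *negative* rows. Let $f$ be a nondecreasing function with values in $[0,1]$ that vanishes below an integer $h\ge1$. For a set $B$ of columns, let $X_B$ be the number of positive rows containing $B$, and put

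$$F_B=f(X_B)\,\mathbf 1\{\text{no negative row contains }B\},\qquad g_{B,J}=\mathbf E(F_B\mid\text{the columns in }J).$$

**Lemma 4.** *There are constants $t\in(0,1)$ and $C$ with the following property. For $B,J$ as above, put*

$$\pi=\mathbf EF_B,\qquad\theta=1-(1-\gamma)j/\ell,\qquad z=(e^\varepsilon p^d)^h.$$

*Then*

$$\mathbf E\,g_{B,J}^{1+t}\le C\ell\,\pi\max(\pi^\theta,z)^t.$$

*Proof.* Put $w_1=(1+w)/(1-p_1)$ and choose $t$ so that $(1+t)w_1^t(1-3\gamma)\le1-2\gamma$. Write $g=g_{B,J}$ and $\rho=p^d$. We may assume $h\le R$. First let $f=\mathbf 1_{[h,\infty)}$. There are three cases.

*(a) $h/R\ge e^{-\delta}$.* Here $g\le\binom Rh\rho^h\le z$, so $\mathbf Eg^{1+t}\le\pi z^t$.

*(b) $h/R\ge wp^j$.* Resample the columns in $B\setminus J$, and let $Y$ be the new value of $X_B$. Since $g\le\mathbf P(Y\ge h\mid\text{the columns in }J)$, we have

$$\mathbf Eg^2\le\pi\,\mathbf P(Y\ge h\mid X_B\ge h).$$

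Condition further on the positions of the first $h$ positive rows that contain $B$. The rows remain independent. Each of these $h$ rows contributes to $Y$ with probability $\rho$. Every other positive row contributes with probability $q$ or $q(1-\rho)/(1-q)\le q$. Markov's inequality for $s^Y$, with $s=2/(\varepsilon\rho)$, gives

$$\mathbf P(Y\ge h\mid X_B\ge h)\le s^{-h}(1+\rho s)^he^{Rqs}=\rho^h(1+\varepsilon/2)^he^{2Rp^j/\varepsilon}\le z.$$

By Hölder's inequality, $\mathbf Eg^{1+t}\le(\mathbf Eg)^{1-t}(\mathbf Eg^2)^t\le\pi z^t$.

*(c) Neither (a) nor (b) holds.* Then $\kappa=\max(h/R,q)$ is at most $\min(wp^j,e^{-\delta})$. Change the law of each row as described before Lemma 3, with $x=\kappa$ for positive rows and $x=0$ for negative rows. Let $\Lambda$ be the density of the new law of the matrix with respect to the old one, and put

$$S=RK(\kappa,q)+R_-K(0,q).$$

On the event $F_B=1$,

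$$\Lambda=\Bigl(\frac\kappa q\Bigr)^{X_B}\Bigl(\frac{1-\kappa}{1-q}\Bigr)^{R-X_B}(1-q)^{-R_-}\ge e^S.$$

Hence $g\le e^{-S}\,\mathbf E(\Lambda\mid\text{the columns in }J)$.

This conditional expectation is a product of independent factors $\chi$, one for each row. A factor equals $\psi(x)/p^j$ if its row contains $J$, and $(1-x)/(1-q)$ otherwise. Thus $\chi\le w_1$, $\mathbf E\chi=1$ and $\mathbf E(\chi\ln\chi)=K(\psi(x),p^j)$. Comparison of second derivatives shows that

$$s^{1+t}-1-(1+t)(s-1)\le t(1+t)w_1^t\,(s\ln s-s+1)\qquad(0<s\le w_1).$$

By Lemma 3 and the choice of $t$, it follows that $\mathbf E\chi^{1+t}\le\exp\bigl(t(1-2\gamma)\frac j\ell K(x,q)\bigr)$. Multiplying over the rows, we obtain

$$\mathbf Eg^{1+t}\le e^{-(1+t\theta)S}\,e^{-t\gamma jS/\ell}.$$

Proposition 2(a) and the standard lower bound for the Gaussian tail give $e^{-S}\le C_0\sqrt{1+S}\,\pi$, with an absolute constant $C_0\ge1$. Therefore

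$$\mathbf Eg^{1+t}\le C_0^2(1+S)e^{-t\gamma S/\ell}\,\pi^{1+t\theta}\le\frac{C_0^2\,\ell}{t\gamma}\,\pi^{1+t\theta}.$$

This settles the case of an indicator.

In general, $f=\sum_{i\ge h}c_i\mathbf 1_{[i,\infty)}$ with $c_i\ge0$ and $\sum c_i\le1$. Correspondingly, $g=\sum c_ig_i$ and $\pi=\sum c_i\pi_i$. Since $(e^\varepsilon\rho)^i\le z$ for $i\ge h$, we have proved that $\|g_i\|_{1+t}\le\Psi(\pi_i)$, where

$$\Psi(s)=(C\ell)^{1/(1+t)}\Bigl(s^{(1+t\theta)/(1+t)}+(sz^t)^{1/(1+t)}\Bigr).$$

The function $\Psi$ is concave and vanishes at 0. The inequalities of Minkowski and Jensen give $\|g\|_{1+t}\le\Psi(\pi)$. This proves the lemma with a larger $C$. □

From now on, $\sigma>0$ is sufficiently small and $\nu$ is sufficiently large. We call a quantity **negligible** if it is $O(\nu^{C_1\sigma-C_2})$ for positive constants $C_1,C_2$ that do not depend on $\sigma$. This property is preserved by addition, by square roots and by multiplication by $\nu^{O(\sigma)}$. Only finitely many such estimates occur. We may therefore fix $\sigma$ at the end so that each of these quantities is at most $\nu^{-2\sigma}$.

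**Lemma 5.** *Let $v\ge\nu$. Let $\mathcal B$ consist of all sets of columns whose sizes lie in a given subset of $[1,\nu^{2\sigma}]$. Suppose that*

$$\sum_{B\in\mathcal B}\mathbf EF_B\le\nu^{2\sigma},\qquad v(e^\varepsilon p)^h\le\nu^{-c/2}.$$

*Then there are events $\Gamma_B$, determined by the columns in $B$ through a rule invariant under permutations of the columns, such that for $\widetilde F_B=F_B\mathbf 1_{\Gamma_B}$ the following sums over $\mathcal B$ are negligible:*

$$\sum_{B}\mathbf E(F_B-\widetilde F_B),\qquad\sum_{B\cap D\ne\emptyset,\ B\ne D}\mathbf E(\widetilde F_B\widetilde F_D).$$

*Proof.* We keep the notation of Lemma 4 and put

$$H=\max(\pi^\theta,z),\qquad u=\min(j,d),\qquad\alpha=\min(c,\gamma)/2.$$

By symmetry, $\pi\le\nu^{2\sigma}/\binom v\ell$. Also $\binom{v-j}d\le\binom v\ell(\ell/v)^j$. Hence

$$\binom{v-j}d\pi^\theta\le\nu^{2\sigma}\Bigl(\frac\ell v\Bigr)^j\binom v\ell^{(1-\gamma)j/\ell}\le\nu^{2\sigma}(\ell v^{-\gamma})^j\le\nu^{-\gamma j/2}$$

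for $\sigma\le\gamma/8$. Moreover, $v^dz\le(v(e^\varepsilon p)^h)^d\le\nu^{-cd/2}$. Together these give

$$\binom{v-j}dH\le\nu^{-\alpha u}.\tag{5}$$

Let $\Gamma_B$ be the event that $g_{B,J}\le\tau_{\ell,j}:=\nu^{\alpha u/2}H$ for every nonempty proper subset $J$ of $B$. By Lemma 4,

$$\mathbf E(F_B;\ g_{B,J}>\tau_{\ell,j})=\mathbf E(g_{B,J};\ g_{B,J}>\tau_{\ell,j})\le C\ell\pi\nu^{-t\alpha u/2}.$$

At most $2\ell^u$ subsets $J$ have a given value of $u$. So the first sum in the lemma is $O(\nu^{6\sigma-t\alpha/2})$.

In the second sum we may assume $|D|\le|B|$, at the cost of a factor 2. Then $J=B\cap D$ is a nonempty proper subset of $B$. Conditioning on the columns in $D$ gives

$$\mathbf E(\widetilde F_B\widetilde F_D)\le\mathbf E(F_D\,g_{B,J};\ g_{B,J}\le\tau_{\ell,j})\le\tau_{\ell,j}\,\mathbf EF_D.$$

For given $D,\ell,j$ there are at most $\ell^u\binom{v-j}d$ sets $B$. By (5), the second sum is at most

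$$2\nu^{2\sigma}\sum_{\ell,j}(\ell\nu^{-\alpha/2})^u=O(\nu^{8\sigma-\alpha/2}).\qquad\square$$

**Theorem 1.** *For every $p_1\in(0,1)$ there are $\sigma>0$ and $\nu_0$ with the following property. Suppose that $\nu=\min(N,n)\ge\nu_0$, $0<p\le p_1$ and*

$$\log_{1/p}\max(N,n)\le\nu^\sigma.\tag{6}$$

*Then the following hold for all $1\le k\le N$ and all $m\ge0$, with $\lambda$ given by (2).*

(i) *The probability that some accidental concept survives satisfies*

$$\bigl|\mathbf P(W>0)-(1-e^{-\lambda})\bigr|\le\nu^{-\sigma}.$$

(ii) *If $\lambda\le\nu^\sigma$, then $d_{TV}(W,\mathrm{Po}(\lambda))\le\nu^{-2\sigma}$. More generally, in this case $d_{TV}(W_{\mathcal A},\mathrm{Po}(\mathbf EW_{\mathcal A}))\le\nu^{-2\sigma}$ for every family $\mathcal A$ of subsets of $G$.*

*Proof.* We first deduce (i) from (ii). Only the case $\lambda>\nu^\sigma$ needs an argument. Adding a counterexample cannot increase $W$, and it multiplies each term of (2) by $1-p^\ell\ge1-p_1$. Also $\lambda\to0$ as $m\to\infty$. So we can increase $m$ until $(1-p_1)\nu^\sigma\le\lambda\le\nu^\sigma$. Applying (ii) there shows that, for the original $m$, both $\mathbf P(W=0)$ and $e^{-\lambda}$ are at most

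$$e^{-(1-p_1)\nu^\sigma}+\nu^{-2\sigma}\le\nu^{-\sigma}.$$

Now assume $\lambda\le\nu^\sigma$. To prove (ii), it suffices to find a nonnegative integer random variable $U$ for which

$$\mathbf E|W_{\mathcal A}-U|\quad\text{and}\quad d_{TV}(U,\mathrm{Po}(\mathbf EU))\quad\text{are negligible}.\tag{7}$$

Put $L_*=\min(L,\ln N)\ge L_1$ and $y_0=e^{-ckL_*}$. We count survivors by their intents if $y\le y_0$, and by their extents otherwise.

**Case I: $y\le y_0$.** Here $p^{-k}\ge n$, so $e^{kL_*}=\min(p^{-k},N^k)\ge\nu$. Consequently,

$$y\le\nu^{-c},\qquad n(e^\varepsilon p)^k\le e^{-ckL_*/2}\le\nu^{-c/2}.$$

Let $V$ be the number of admissible sets. Given the columns of an admissible set $B$, the probability that $B''\ne B$ is at most $np^k=y$. Hence $\mathbf EV\le\lambda/(1-y)\le2\nu^\sigma$, and $\mathbf E(V-W)\le y\,\mathbf EV$ is negligible.

Put $\ell_*=\lceil\ln N/(cL_*)\rceil$. Then $\ell_*\le\nu^{2\sigma}$ by (6), and $N^ky^{\ell_*}\le1$. By (3), the expected number of admissible sets of size greater than $\ell_*$ is at most $2y$.

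Apply Lemma 5 to the sample, with the training objects as positive rows, the counterexamples as negative rows, $h=k$, $f=\mathbf 1_{[k,\infty)}$ and sizes $1,\dots,\ell_*$. Then $F_B$ is the indicator that $B$ is admissible. Put

$$U=\sum_{1\le|B|\le\ell_*}\widetilde F_B\,\mathbf 1\{B'\in\mathcal A\}.$$

The preceding bounds and Lemma 5 show that $\mathbf E|W_{\mathcal A}-U|$ is negligible. Each summand depends only on the columns in $B$, so Proposition 1 applies. Two independent uniformly chosen sets of sizes at most $\ell_*$ meet with probability at most $\ell_*^2/n$. Hence $\Delta_1\le(\mathbf EV)^2\ell_*^2/n$. The sum $\Delta_2$ is negligible by Lemma 5. This proves (7).

**Case II: $y>y_0$.** Here $np^k>p^{ck}$, so $k\le2\nu^\sigma$ by (6). In particular, $Q\ge(N/k)^k\ge N^{3k/4}$. Put

$$x_0=\frac6\eta\log_{1/p}N,\qquad x=\max(x_0,y),\qquad h=\lceil(1-\eta)x\rceil.$$

*Step 1: there are many counterexamples.* Let $X\sim\mathrm{Bin}(n,p^k)$. We claim that

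$$\mathbf P(X\ge x)\ge N^{-k/2}.\tag{8}$$

Put $\ell_1=\lceil x_0\rceil\le\nu^{2\sigma}$. If $y>\ell_1$, the claim follows from Proposition 2(b).

Otherwise $\lceil x\rceil=\ell_1$ and $p^{-k}=n/y\ge\sqrt\nu$. Hence $1/y_0\ge\nu^{c/2}\ge\ell_1$. Lowering the success probability to $y_0/n$, we get

$$\mathbf P(X\ge\ell_1)\ge\binom n{\ell_1}\Bigl(\frac{y_0}n\Bigr)^{\ell_1}\Bigl(1-\frac1n\Bigr)^{n-1}\ge e^{-1}y_0^{2\ell_1}\ge e^{-1}N^{-k/4}.$$

The last inequality uses $L_*\ell_1\le(7/\eta)\ln N$ and $c=\eta/60$. This proves (8).

The terms of (2) with $s=k$ and $\ell\ge x$ now give $\nu^\sigma\ge N^{1/4}(1-p^x)^{N+m}$. By Bernoulli's inequality, $(N+m)p^x\ge1/2$. Since $p^x\le N^{-12}$, we obtain $mp^x\ge1/3$. It follows that

$$p^{\eta h}\le N^{-3},\qquad y\le(1+2\eta)h,\qquad mp^{h-1}\ge y+(k+1)\ln N.\tag{9}$$

The first two inequalities come from the definition of $h$. For the third, note that $mp^{h-1}\ge p^{-\eta x}/3$, while $p^{-\eta x}\ge N^6$ and $y\le x\le\ln(p^{-\eta x})/(\eta L_1)$.

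*Step 2: reduction to sets of exactly $k$ parents.* For a $k$-element set $A\subseteq G$, let $Z_A$ be the indicator that $|A'|\ge h$ and no counterexample contains $A'$. Put

$$\pi=\mathbf EZ_A=\sum_{\ell\ge h}\beta_k(\ell)(1-p^\ell)^m,\qquad\mu=Q\pi.$$

Given $Z_A=1$, the pair $(A,A')$ is a survivor unless another training object contains $A'$. This has probability at most $Np^h\le1/N$. In particular, $\mu\le2\lambda$.

By (3) and (9), the expected number of survivors with fewer than $h$ attributes is at most $N^ke^{y}e^{-mp^{h-1}}\le1/N$.

Next let $s>k$, $h\le\ell\le n$ and $\rho=p^{s-k}$. By (9) and (4),

$$\frac{\beta_s(\ell)}{\beta_k(\ell)}\le\rho^\ell\exp\Bigl((1-\rho)\frac{y-\ell p^k}{1-p^k}\Bigr)\le\rho^{\eta\ell}\le N^{-3(s-k)}.$$

Since $\binom Ns\le QN^{s-k}$, the expected number of survivors with at least $h$ attributes and more than $k$ parents is at most $\mu/N$. Altogether,

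$$\mathbf E\Bigl|W_{\mathcal A}-\sum_{A\in\mathcal A,\ |A|=k}Z_A\Bigr|\le\frac{1+2\mu}N.\tag{10}$$

*Step 3: pairs of parent sets.* Apply Lemma 5 to the transposed training context. Thus $v=N$, $R=n$ and $R_-=0$. The only size is $k$, and

$$f(\ell)=(1-p^\ell)^m\,\mathbf 1\{\ell\ge h\}.$$

Then $F_A=f(|A'|)$ is the conditional expectation of $Z_A$ given the training context. The hypotheses of the lemma hold, because $k,\mu\le2\nu^\sigma$ and $N(e^\varepsilon p)^h\le Np^{\eta h}\le N^{-2}$. Put

$$\widetilde Z_A=Z_A\mathbf 1_{\Gamma_A},\qquad U=\sum_{A\in\mathcal A,\ |A|=k}\widetilde Z_A.$$

By (10) and Lemma 5, $\mathbf E|W_{\mathcal A}-U|$ is negligible.

We claim that, for distinct $k$-element sets $A,D$ with $|D\setminus A|=i$,

$$\mathbf E(\widetilde Z_A\widetilde Z_D)\le\Bigl(1+\frac1N\Bigr)\mathbf E(\widetilde F_A\widetilde F_D)+2\pi N^{-3i}.\tag{11}$$

Given the rows in $A$ and the counterexamples, $|A'\cap D'|$ has the law $\mathrm{Bin}(|A'|,p^i)$. By (4) and (9), the event $|A'\cap D'|\ge(1-\eta)|A'|$ therefore contributes at most $\pi N^{-3i}$ to the left side of (11).

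Now fix a training context outside this event, with $|A'|,|D'|\ge h$. Then $|A'\setminus D'|\ge\eta h$. Write $q_1=p^{|A'|}$, $q_2=p^{|D'|}$ and $\zeta=N^{-3}/(1-p_1)$. A counterexample contains neither $A'$ nor $D'$ with probability

$$1-q_1-q_2+q_2p^{|A'\setminus D'|}\le(1-q_1)(1-q_2+N^{-3}q_2)\le(1-q_1)(1-q_2)^{1-\zeta}.$$

So the conditional expectation of $Z_AZ_D$ is at most $F_AF_D^{1-\zeta}$. Considering separately the cases $F_D\ge N^{-4k}$ and $F_D<N^{-4k}$, we find

$$F_D^{1-\zeta}\le(1+1/N)F_D+N^{-3k}.$$

The events $\Gamma_A$ and $\Gamma_D$ depend only on the training context. Multiplying by their indicators and averaging proves (11).

*Step 4: Poisson approximation.* Condition on the list $\mathcal C$ of counterexamples. Then $\widetilde Z_A$ depends only on the rows in $A$, and $\xi=\mathbf E(\widetilde Z_A\mid\mathcal C)$ is the same for all $A$.

For disjoint $A$ and $D$ we have $\mathbf E\xi^2=\mathbf E(\widetilde Z_A\widetilde Z_D)$ and $(\mathbf E\xi)^2=\mathbf E(\widetilde F_A\widetilde F_D)$. So (11) gives

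$$\operatorname{Var}\mathbf E(U\mid\mathcal C)\le\operatorname{Var}(Q\xi)\le\frac{\mu^2}N+2\mu N^{-2k}.\tag{12}$$

Apply Proposition 1 conditionally on $\mathcal C$. We have $\Delta_1\le(Q\xi)^2k^2/N$, whose mean is negligible by (12). For each $A$ there are at most $(kN)^i\le N^{2i}$ sets $D$ with $|D\setminus A|=i$. Hence $\mathbf E\Delta_2$ is negligible by (11) and Lemma 5. Finally,

$$d_{TV}(U,\mathrm{Po}(\mathbf EU))\le\mathbf E\Delta_1+\mathbf E\Delta_2+\mathbf E\bigl|\mathbf E(U\mid\mathcal C)-\mathbf EU\bigr|,$$

and the last term is negligible by (12). This proves (7) and the theorem. □

Part (i) gives the distribution functions of two quantities. For fixed $m$, the event $W=0$ says that every concept passing the counterexamples has fewer than $k$ parents. For fixed $k$, it says that $m$ counterexamples are enough.

We return to the density considered in [10]. Here the sample may be of bounded size, and the answer is the same as if all sets of $k$ parents were independent.

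**Theorem 2.** *Fix $k\ge2$ and $a>0$, and let $p=(a/n)^{1/k}$. There is $\sigma'\in(0,1)$ such that, uniformly in $k\le N\le\exp(n^{\sigma'})$ and $m\ge0$,*

$$\mathbf P(W>0)=1-(1-\pi_0)^{\binom Nk}+O(n^{-\sigma'}),\qquad\text{where }\ \pi_0=\sum_{\ell=1}^n\beta_k(\ell)(1-p^\ell)^m.$$

*Proof.* First let $N\le n^{1/(4k^2)}$. For one attribute, consider the vector of indicators of its membership in the $Q$ sets $A'$ with $|A|=k$. Compare it with a vector of $Q$ independent Bernoulli($p^k$) variables. In both vectors each coordinate has mean $p^k$, and two given coordinates both equal 1 with probability at most $p^{k+1}$. Each unit vector thus has probability between $p^k-Qp^{k+1}$ and $p^k$ under both laws, and the laws are at distance $O(Q^2p^{k+1})$.

Sum over the $n$ attributes. Outside an event of probability $O(Q^2p)=O(n^{-1/(2k)})$, the sets $A'$ are pairwise disjoint and coincide, under a suitable coupling, with $Q$ independent random sets. Disjoint sets avoid the counterexamples independently. By Lemma 1,

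$$\mathbf P(W=0)=(1-\pi_0)^Q+O(n^{-1/(2k)}).$$

For larger $N$, use Theorem 1 with $p_1=1/2$, and take $\sigma'=\sigma/(4k^2)$. Condition (6) holds, and we are in Case II because $y=a$ and $y_0\to0$.

If $\lambda\le\nu^\sigma$, then (10) gives $|\lambda-\mu|\le(1+2\mu)/N$, and (9) gives $0\le Q\pi_0-\mu\le1/N$. Since $|e^{-Q\pi_0}-(1-\pi_0)^Q|\le1/Q$, the assertion follows.

If $\lambda>\nu^\sigma$, increase $m$ as in the proof of Theorem 1(i). Both $\mathbf P(W=0)$ and $(1-\pi_0)^Q$ can only increase, and afterwards both are $O(\nu^{-\sigma})$. □

For $N=k=2$ and $m\sim b\sqrt n$, the law $\beta_2$ tends to $\mathrm{Po}(a)$. The factor $(1-p^\ell)^m$ tends to $e^{-b\sqrt a}$ for $\ell=1$, and to 1 for $\ell\ge2$. This recovers (1). For a growing sample the relevant number of counterexamples is much larger.

**Corollary 1.** *In the setting of Theorem 2, let $n,N\to\infty$. Draw counterexamples one at a time, and let $T$ be the number needed to remove all survivors. Then*

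$$\ln T=(1+o(1))\,\frac{\ln n\,\ln N}{\ln\ln N}\quad\text{in probability}.$$

*In particular, the leading term depends neither on $a$ nor on $k$.*

*Proof.* Fix $0<\tau<1$, and put $\ell_\pm=\lceil(1\pm\tau)k\ln N/\ln\ln N\rceil$. For $X\sim\mathrm{Bin}(n,a/n)$ and $1\le\ell\le n$,

$$(1-a/n)^n(a/\ell)^\ell\le\mathbf P(X\ge\ell)\le(ea/\ell)^\ell.$$

Hence $\mathbf P(X\ge\ell_\pm)=N^{-(1\pm\tau)k+o(1)}$.

For $m_-=\lfloor p^{-\ell_-}/2\rfloor$ we get $Q\pi_0\ge Q\,\mathbf P(X\ge\ell_-)/2\to\infty$. For $m_+=\lceil2kp^{-\ell_+}\ln N\rceil$ we get $Q\pi_0\le Q\,\mathbf P(X\ge\ell_+)+N^{-k}\to0$. By Theorem 2, $m_-<T\le m_+$ with probability tending to 1. Since $L\sim(\ln n)/k$, we have $\ln m_\pm=(1\pm\tau+o(1))\ln n\ln N/\ln\ln N$. □

Theorem 1 also covers the situation of [10] in which every training object carries one of two real causes. A concept is then free of essential attributes exactly when its extent meets both classes. Let $\mathcal A$ be the family of such extents. If $k\ge2$ and each class contains at least a fixed positive fraction of the objects, then $\mathcal A$ contains at least a fixed positive fraction of the sets of each size $s\ge k$. So $\mathbf EW_{\mathcal A}$ is at least a constant times $\lambda$, and the deduction of (i) from (ii) gives

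$$\mathbf P(W_{\mathcal A}>0)=1-e^{-\mathbf EW_{\mathcal A}}+O(\nu^{-\sigma})$$

for all $m$.

Some growth condition such as (6) is necessary. Take $k=1$, $p=1/n$, $N=n^{n+1}$ and $m=n^n$. With probability tending to 1, some training object has all the attributes, and then a survivor exists exactly when no counterexample has them all. Hence $\mathbf P(W>0)\to1/e$. Intents of size $n-d$ with $d\ge1$ contribute at most $n^de^{-n^d}$ to $\lambda$, so $\lambda\to1/e$ as well. But $1-e^{-1/e}\ne1/e$.

## Conclusions

In the Bernoulli model, the probability that FCA overfits in spite of both filters is governed by the single number $\lambda$. This extends the one-pair result of [10, 11] to the whole concept lattice, for sparse and dense contexts alike. We have not optimized the exponent $\sigma$, and the proof assumes that all attributes have the same probability.

Earlier work on whole random contexts concerns the number of concepts without counterexamples. Emilion and Lévy [3] computed its mean and variance, and (2) is their first-moment formula with one more factor. Bodini [2] recently obtained precise asymptotics and concentration of this number for fixed $p$ and polynomially related dimensions. That result describes the typical concepts, which are very numerous, whereas Theorem 1 describes the last ones to disappear.

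The closest Poisson approximation known to us is due to Kirsch et al. [7]. They apply the Chen–Stein method to frequent itemsets, with the same dependency structure as in our Case I. They allow unequal attribute frequencies, but their limit theorems concern sparse data, itemsets of one bounded size, a bounded support threshold and no counterexamples. Rodionov and Zhukovskii [9] found the limit law of the largest common neighbourhood of $k$ vertices in a random graph. The device of discarding sets that have an atypical subset is familiar from that problem and from truncated second moment arguments in general. Lemmas 3 and 4 make it work uniformly in all the parameters. The model of learning from positive and negative examples by means of concept lattices is discussed in [8].

## References

1. Arratia, R., Goldstein, L. and Gordon, L. Two Moments Suffice for Poisson Approximations: the Chen–Stein Method. *Annals of Probability*, Vol. 17. – 1989. – pp. 9–25
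2. Bodini, O. Formal Concepts in Random Binary Contexts: Asymptotic Enumeration, Concentration, and Higher-Dimensional Extensions. arXiv:2612.13217. – 2026
3. Emilion, R. and Lévy, G. Size of Random Galois Lattices and Number of Closed Frequent Itemsets. *Discrete Applied Mathematics*, Vol. 157. – 2009
4. Ganter, B. and Wille, R. *Formal Concept Analysis: Mathematical Foundations*, Springer-Verlag, 1999
5. Greenberg, S. and Mohri, M. Tight Lower Bound on the Probability of a Binomial Exceeding its Expectation. *Statistics & Probability Letters*, Vol. 86. – 2014. – pp. 91–98
6. Han, T.S. Nonnegative Entropy Measures of Multivariate Symmetric Correlations. *Information and Control*, Vol. 36. – 1978. – pp. 133–156
7. Kirsch, A., Mitzenmacher, M., Pietracaprina, A., Pucci, G., Upfal, E. and Vandin, F. An Efficient Rigorous Approach for Identifying Statistically Significant Frequent Itemsets. *Journal of the ACM*, Vol. 59. – 2012. – arXiv:1002.1104
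8. Kuznetsov, S.O. Complexity of Learning in Concept Lattices from Positive and Negative Examples. *Discrete Applied Mathematics*, Vol. 142. – 2004. – pp. 111–125
9. Rodionov, I. and Zhukovskii, M. The Distribution of the Maximum Number of Common Neighbors in the Random Graph. arXiv:1804.04430. – 2018
10. Vinogradov, D.V. Accidental Formal Concepts in the Presence of Counterexamples. *Proc. International Workshop on Formal Concept Analysis for Knowledge Discovery (FCA4KD)*. – 2017
11. Vinogradov, D.V. The Rate of Convergence to the Limit of the Probability of Encountering an Accidental Similarity in the Presence of Counter Examples. *Automatic Documentation and Mathematical Linguistics*, Vol. 52. – no. 1. – 2018
12. Zubkov, A.M. and Serov, A.A. A Complete Proof of Universal Inequalities for the Distribution Function of the Binomial Law. *Theory of Probability and Its Applications*, Vol. 57. – 2013. – pp. 539–544. – arXiv:1207.3838
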